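# Finite mixture priors that are consistent at every nonincreasing density

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Bayesian estimation of a nonincreasing density on $\mathbb R^+$ by finite mixtures of uniforms, with a prior $Q$ on the number of components. Suppose that the weights are symmetric Dirichlet with a fixed parameter and that the base measure has full support. We prove that the posterior is almost surely $L_1$-consistent at every nonincreasing density if and only if, for some $C$, $Q((K,CK])\ge e^{-CK}Q([K,\infty))$ for all $K$. No boundedness, continuity, tail or entropy condition is placed on the density. For positive log-concave $Q$ the condition reads $\log(1/Q(K))=O(K^2)$. We also treat the priors with general weights of Khazaei, Rousseau and Balabdaoui, which are subject only to lower bounds. For these, again with a base measure of full support, we obtain almost sure consistency whenever $\Pr(|\log X|>t)=o(1/\log t)$, and we show that the order $1/\log t$ cannot be multiplied by a factor tending to infinity.

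**Keywords:** Nonparametric Bayesian inference, monotone density, mixture of finite mixtures, posterior consistency, inconsistency.

## 1 Introduction

This paper asks when a Bayesian procedure for a nonincreasing density is consistent whatever that density may be. Such densities arise in reliability, in survival analysis and in the modelling of $p$-values, and much of the appeal of the constraint is that it replaces all other regularity assumptions. By Williamson [19], the set $\mathcal F$ of nonincreasing densities on $\mathbb R^+=(0,\infty)$ consists of the mixtures

$$f_P(x)=\int\psi(x,\theta)\,dP(\theta),\qquad \psi(x,\theta)=\theta^{-1}\mathbb 1\{0<x\le\theta\},\tag{1.1}$$

where $P$ is a probability measure on $\mathbb R^+$. In particular $f_P(x)\le1/x$.

We put on $P$ a prior $\Pi$ under which $P=\sum_{j=1}^Kw_j\delta_{\theta_j}$. Here $K$ has distribution $Q$ on $\{1,2,\dots\}$, and the atoms $\theta_j$ are i.i.d. from a base measure $H$ on $\mathbb R^+$, independently of $(K,w)$. We study two specifications of the weights.

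- **Dirichlet weights.** Given $K$, $w$ is Dirichlet$(\gamma,\dots,\gamma)$ for a fixed $\gamma>0$. We write $\Pi_K$ for the law of $P$ given $K$, so that $\Pi=\sum_KQ(K)\Pi_K$. This is the usual mixture of finite mixtures; see Miller and Harrison [12].
- **General weights.** Given $K$, $w$ has a density $\pi_{w,K}$ on the simplex, and for some $C_0,a_0\ge0$,
$$Q(K)\,\pi_{w,K}(w)\ge e^{-C_0K\log(K+1)}(w_1\cdots w_K)^{a_0}\qquad\text{for all }K,w.\tag{1.2}$$
This is the class of Khazaei, Rousseau and Balabdaoui [7], with the exponents in their lower bound taken to be bounded.

Let $X^n=(X_1,\dots,X_n)$ be i.i.d. with density $f_0=f_{P_0}$ and distribution $F_0$. The posterior is *strongly consistent* at $f_0$ if, for every $\epsilon>0$,

$$\Pi(\|f_P-f_0\|_1>\epsilon\mid X^n)\to0\quad\text{a.s.}\tag{1.3}$$

The standard route to (1.3) is the theorem of Schwartz [15], which requires positive prior mass on Kullback–Leibler neighbourhoods of $f_0$. Wu and Ghosal [20] verified this for Dirichlet process mixtures of uniforms, under continuity and integrability conditions on $f_0$. For finite mixtures it fails as soon as $f_0$ has unbounded support. Khazaei, Rousseau and Balabdaoui [7, Theorem 2.3] got round this by truncation. They proved consistency in probability when $f_0$ is bounded, the density of $H$ has a polynomial lower bound, and $(1-F_0)(f_0^-(u))(\log u)^2\to0$ as $u\to0$, where $f_0^-$ is the generalized inverse of $f_0$.

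Later work has concentrated on rates. Salomond [14] obtained the rate $n^{-1/3}$, up to logarithms, for bounded densities with compact support or with $f_0(x)\le e^{-\beta x^\tau}$ for large $x$. Martin [10] used data-dependent priors, Jongbloed, van der Meulen and Pang [6] studied estimation at zero, and Wang and Ghosal [18] treated $k$-monotone densities on the unit interval. Outside the monotone setting, Kleijn and Zhao [8] give criteria that trade Kullback–Leibler support for moment bounds on density ratios. Miller [11] proves consistency of finite mixture posteriors at almost every finite mixture. Bariletto and Walker [1] remove most restrictions on the prior for Gaussian mixtures, but keep Kullback–Leibler support. We know of no earlier result giving consistency of a finite mixture prior on the whole of $\mathcal F$, or an exact condition for it.

Our main result, Theorem 2.5, supplies both. Write $\bar Q(K)=Q([K,\infty))$. For Dirichlet weights and any $H$ with support $\mathbb R^+$, the posterior is strongly consistent at **every** $f_0\in\mathcal F$ **if and only if**

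$$\text{there is an integer }C\ge2\text{ such that}\quad Q((K,CK])\ge e^{-CK}\,\bar Q(K)\quad\text{for all }K\ge1.\tag{Q}$$

The condition involves neither $H$ nor $\gamma$. It holds for the usual Poisson, geometric and power-law priors, and for $Q(K)\propto e^{-K^\beta}$ exactly when $\beta\le2$.

For general weights, Theorem 2.6 improves the finite mixture result of [7] directly. It allows unbounded $f_0$, drops the lower bound on $H$, gives almost sure convergence, and weakens the tail condition to one of the best possible order.

Section 2.1 shows that some condition on $Q$ is needed even for the exponential density. Section 2.2 gives a general consistency criterion, which is applied in Section 2.3. Section 3 contains some remarks, and the counterexamples for Theorems 2.5 and 2.6 are constructed in Appendix A.

## 2 Asymptotic behaviour of the posterior

For a finite set $S$ of indices, let

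$$m(x_S)=\int\prod_{i\in S}f(x_i)\,d\Pi(f)$$

be the marginal likelihood, with $m(x_\emptyset)=1$. Let $m_K$ be the same quantity under $\Pi_K$. Thus $m_1(x_S)=\int\prod_{i\in S}\psi(x_i,\theta)\,dH(\theta)$. For a single point we write $h(x)=m_1(x)=f_H(x)$.

### 2.1 Full support is not enough

Let $H$ have support $\mathbb R^+$ and let $Q$ charge every integer. The prior then charges every $L_1$-ball of $\mathcal F$. However, if $f_0$ has unbounded support, every finite mixture is at infinite Kullback–Leibler divergence from it. This has real consequences: the largest observations attract the components, and if components are too costly none is left for the rest of the sample.

**Proposition 2.1.** *Take Dirichlet weights and $H$ with support $\mathbb R^+$. Let $f_0\in\mathcal F$ be bounded with unbounded support. There exist $Q$, with $Q(K)>0$ for all $K$, and integers $n_1<n_2<\cdots$ such that, for every $\epsilon>0$,*
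$$\Pi(\|f_P-f_0\|_1\le2-\epsilon\mid X^{n_k})\to0\quad\text{in probability.}$$

*Proof.* Let $E_a=\{P:P((0,a])>0\}$, with $a\ge1$. We first show that $\Pi_K(E_a\mid X^n)\to0$ a.s. for fixed $K$. This is clear for $K=1$, because some observation eventually exceeds $a$.

Let $K\ge2$. Since $f_0$ is bounded, the law of large numbers gives $M$ with $\prod_{i\le n}(X_i\wedge1)\ge e^{-Mn}$ for large $n$, a.s. Put $L_0=a$ and choose $L_{l+1}\ge2L_l$ with
$$F_0((L_l,2L_l])\log L_{l+1}>M+\log(9L_l).$$
By symmetry it suffices to treat the event $\theta_1\le a$. On it, one of the intervals $(L_l,L_{l+1}]$, $0\le l<K$, contains no atom. Fix such an $l$, and write $P=w_1\delta_{\theta_1}+(1-w_1)P'$, where $P'\sim\Pi_{K-1}$ is independent of $(w_1,\theta_1)$. Then $f_P\le1/L_{l+1}$ on $(L_l,2L_l]$ and $f_P\le f_{P'}$ beyond $2L_l$. So this case contributes at most
$$e^{Mn}L_{l+1}^{-N}\,m_{K-1}(X_B)$$
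to $m_K(X^n)$, where $N=\#\{i\le n:L_l<X_i\le2L_l\}$ and $B=\{i\le n:X_i>2L_l\}$. Restricting instead to $w_1\in[1/3,2/3]$ and $\theta_1\in[2L_l,3L_l]$ shows that $m_K(X^n)$ is at least a positive constant times $(9L_l)^{-n}m_{K-1}(X_B)$. The ratio tends to zero a.s.

Now choose increasing $n_k$, and then $q_k>0$, so that each of the events
$$\max_{K\le k}\Pi_K(E_k\mid X^{n_k})\le\frac1k,\qquad q_k\prod_{i\le n_k}X_i^{-1}\le\frac{m_1(X^{n_k})}k$$
has probability at least $1-1/k$. Take a positive $Q$ with $Q(1)\ge1/2$ and $\bar Q(k+1)\le q_k$ for all $k$. When both events occur, $\Pi(E_k\mid X^{n_k})\le3/k$. Outside $E_k$ we have $f_P\le1/k$, so $\|f_P-f_0\|_1\ge2-2\int(f_0\wedge k^{-1})$, which tends to $2$. $\square$

### 2.2 A criterion without Kullback–Leibler neighbourhoods

The truncation of [7, Theorem 2.1] uses a window that contains the whole sample with high probability. In the next theorem a fixed small proportion of the sample may fall outside the window. Those observations are not compared with $f_0$ at all, and enter only through their own marginal likelihood. Different parts of the prior may also use different windows, which will be essential below. Monotonicity plays no role here.

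**Theorem 2.2.** *Let $\Pi$ be a prior on densities on $\mathbb R$ with $m(X^n)>0$ a.s. for all $n$. Suppose that for every $\epsilon>0$ there are Borel sets $A_1,\dots,A_p$ with $F_0(A_r^c)\le\epsilon$, and nonrandom decompositions $\Pi=\sum_{r=1}^p\Pi_{n,r}$ into nonnegative measures, with the following property. Almost surely, for all large $n$ and each $r$,*

$$m(X^n)\ge e^{-n\epsilon}\prod_{i\le n,\ i\notin B_r}f_0(X_i)\int\prod_{i\in B_r}f(X_i)\,d\Pi_{n,r}(f),\qquad B_r=\{i\le n:X_i\notin A_r\}.\tag{2.1}$$

*Then $\limsup_nn^{-1}\log\Pi(U^c\mid X^n)<0$ a.s. for every weak neighbourhood $U$ of $f_0$.*

With $p=1$ and $A_1=\mathbb R$, (2.1) is the bound on the denominator used by Schwartz [15]. The proof carries out her testing argument conditionally on the observations outside the window.

*Proof.* The set $U^c$ is covered by finitely many sets $V=\{f:\int gf\ge\int gf_0+u\}$, with $0\le g\le1$ and $0<u<1$. Fix one, and put $\phi(x)=\exp\{4u(\int gf_0-g(x))\}$. By Hoeffding's lemma, $\int\phi f\le e^{-2u^2}$ for $f\in V$.

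Choose $\epsilon\le u^2/12$ with $\epsilon+e^{-2u^2}\le e^{-3u^2/2}$. Fix $r$ and write $A,B$ for $A_r,B_r$. Let $Z_n$ be the integral in (2.1), which is a.s. finite, and put
$$Y_n=\frac1{Z_n}\int_V\prod_{i\in B}f(X_i)\prod_{i\notin B}\frac{\phi f}{f_0}(X_i)\,d\Pi_{n,r}(f),$$
with $0/0=0$. Given $B$ and $X_B$, the other observations are i.i.d. with density $f_0\mathbb 1_A/F_0(A)$. Hence
$$E[Y_n\mid B,X_B]\le\{e^{-2u^2}/F_0(A)\}^{n-|B|}.$$
Averaging over the binomial variable $|B|$ gives $EY_n\le(F_0(A^c)+e^{-2u^2})^n\le e^{-3nu^2/2}$. By the Borel–Cantelli lemma, $Y_n\le e^{-nu^2}$ for large $n$, a.s.

Moreover, $n^{-1}\sum_{i\notin B}\log\phi(X_i)$ converges a.s. to $-\int_{A^c}f_0\log\phi\ge-4\epsilon$. So for large $n$,
$$\int_V\prod_{i\le n}f(X_i)\,d\Pi_{n,r}(f)=Y_nZ_n\prod_{i\notin B}\frac{f_0}{\phi}(X_i)\le e^{-n(u^2-6\epsilon)}m(X^n)\le e^{-nu^2/2}m(X^n).$$
Sum over $r$ and over the sets $V$. $\square$

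### 2.3 The case of nonincreasing densities

On $\mathcal F$, weak consistency implies strong consistency; see Walker, Lijoi and Prünster [17]. Indeed, if $f_k\in\mathcal F$ converges weakly to $f_0$, the concave distribution functions converge pointwise. Their derivatives then converge almost everywhere, and Scheffé's lemma applies. Since the weak topology is metrizable, each $L_1$-ball around $f_0$ contains $U\cap\mathcal F$ for some weak neighbourhood $U$. It therefore suffices to check the hypotheses of Theorem 2.2.

#### 2.3.1 Changing the number of components

The first lemma adds a fixed number of components that fit most of the sample, while the old components keep a small weight and take care of the rest. The idea of mixing a candidate density with the true one to avoid integrability conditions comes from the theory of maximum likelihood in convex models; see Pfanzagl [13].

**Lemma 2.3.** *Assume $\operatorname{supp}P_0\subset\operatorname{supp}H$, and let $0<\eta\le1/8$ and $\tau>0$. There exist $J\ge1$, $c_0>0$ and a Borel set $A$ with $F_0(A^c)<\tau$ such that, for all $K>J$, all $n$ and all $x^n$,*
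$$m_K(x^n)\ge c_0\,\eta^{\gamma K+|B|}e^{-8\eta n}\,m_{K-J}(x_B)\prod_{i\notin B}f_0(x_i),\qquad B=\{i\le n:x_i\notin A\}.$$

*Proof.* We first find $A$ with $F_0(A^c)<\tau$, positive weights $v_1,\dots,v_J$ summing to one, and sets $T_j$ with $H(T_j)>0$, such that

$$\sum_{j=1}^Jv_j\psi(x,\theta_j)\ge(1-\eta)f_0(x)\qquad\text{for all }x\in A,\ \theta_j\in T_j.\tag{2.2}$$

For $q>1$ close to $1$, keep the cells $[q^l,q^{l+1})$, $l\in\mathbb Z$, that have positive $P_0$-mass and meet $S_q=[q-1,1/(q-1)]$. Their normalized masses are the weights. To each kept cell attach the open interval $(q^{l-1},q^{l+1})$. It meets $\operatorname{supp}P_0$, so it has positive $H$-measure. If $\theta$ is in the cell and $\theta'$ is in the interval, then $\psi(x,\theta')\ge q^{-1}\psi(q^2x,\theta)$. The left side of (2.2) is therefore at least
$$g_q(x)=q^{-1}\int_{S_q}\psi(q^2x,\theta)\,dP_0(\theta).$$
As $q\downarrow1$, $g_q(x)\to f_0(x)$ unless $x$ is an atom of $P_0$. So $A=\{g_q\ge(1-\eta)f_0\}$ works for $q$ close enough to $1$.

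Under $\Pi_K$ we may write $P=(1-W)P'+WP''$, where $P'\sim\Pi_J$, $P''\sim\Pi_{K-J}$ and $W\sim\mathrm{Beta}(\gamma(K-J),\gamma J)$ are independent. On $[\eta,2\eta]$ the density of $W$ is at least $\eta^{\gamma K}\Gamma(2\gamma)/\Gamma(\gamma)^2$. With a positive probability that does not depend on $K$, the $j$th atom of $P'$ lies in $T_j$ and has weight at least $(1-\eta)v_j$, for every $j$. When this happens and $W\in[\eta,2\eta]$,
$$f_P\ge(1-2\eta)(1-\eta)^2f_0\ge e^{-8\eta}f_0\ \text{ on }A,\qquad f_P\ge\eta f_{P''}\ \text{ everywhere}.$$
Integrating over $P''$ gives the result. $\square$

Since $\tau$ is arbitrary, (2.2) also shows that $h(X_i)>0$ a.s. Allocating each observation to its own component, we get $m(X^n)>0$ a.s. under either (Q) or (1.2), because both force $Q$ to have unbounded support.

Next we compare different numbers of components. Write $y^{[b]}=y(y+1)\cdots(y+b-1)$ and $K_{[k]}=K(K-1)\cdots(K-k+1)$. Integrating out the weights gives the familiar formula [4, 12]

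$$m_K(x_1,\dots,x_b)=\sum_\rho p_K(\rho)\prod_{D\in\rho}m_1(x_D),\qquad p_K(\rho)=\frac{K_{[k]}}{(\gamma K)^{[b]}}\prod_{D\in\rho}\gamma^{[|D|]}.\tag{2.3}$$

Here $\rho$ runs over the partitions of $\{1,\dots,b\}$, $k$ is the number of blocks of $\rho$, and $\sum_\rho p_K(\rho)=1$. We shall use the bounds

$$(\gamma\wedge1)^b\,b!\le(\gamma K)^{[b]}\le2^{\gamma K+b}\,b!\qquad(K\ge1),\tag{2.4}$$

$$\{e(1+\gamma)\}^{-b}K^{k-b}\le\frac{K_{[k]}}{(\gamma K)^{[b]}}\le\gamma^{-b}K^{k-b}\qquad(k\le b\le K).\tag{2.5}$$

The upper bound in (2.4) follows from $\sum_by^{[b]}2^{-b}/b!=2^y$. The lower bound in (2.5) follows from $K_{[k]}\ge(K/e)^k$ and $\gamma K+b\le(1+\gamma)K$. The other two hold factor by factor.

**Lemma 2.4.** *There is $c\ge1$, depending only on $\gamma$, such that for all $K,K'\ge1$ with $K'\ge\min(K,b)$,*
$$m_K(x_1,\dots,x_b)\le e^{c(b+K')}m_{K'}(x_1,\dots,x_b).$$

*Proof.* If $K\le K'$, then $K_{[k]}\le K'_{[k]}$, and (2.4) gives $p_K(\rho)\le2^{\gamma K'+b}(\gamma\wedge1)^{-b}p_{K'}(\rho)$. If $K>K'$, then $K'\ge b\ge k$ and $K^{k-b}\le(K')^{k-b}$, so (2.5) gives $p_K(\rho)\le\{e(1+\gamma)/\gamma\}^bp_{K'}(\rho)$. Now apply (2.3). $\square$

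#### 2.3.2 Dirichlet weights: a necessary and sufficient condition

**Theorem 2.5.** *Let $\Pi=\sum_KQ(K)\Pi_K$, with any $\gamma>0$.*

*(a) If (Q) holds, the posterior is strongly consistent at every $f_0\in\mathcal F$ with $\operatorname{supp}P_0\subset\operatorname{supp}H$, and the convergence in (1.3) is exponentially fast. In particular, if $H$ has support $\mathbb R^+$, this holds at every $f_0\in\mathcal F$.*

*(b) If (Q) fails and $H$ has support $\mathbb R^+$, there exist a bounded $f_0\in\mathcal F$ and $\epsilon>0$ such that*
$$\liminf_n\Pi(\|f_P-f_0\|_1<\epsilon\mid X^n)=0\quad\text{a.s.}$$

*(c) If $Q$ is positive and log-concave, (Q) is equivalent to $\log(1/Q(K))=O(K^2)$. For such $Q$, the lower limit in (b) can be attained along a nonrandom subsequence, so that consistency fails in probability as well.*

Condition (Q) holds whenever $\log(1/Q(K))=O(K)$, which covers geometric, negative binomial and power-law priors. Part (c) covers Poisson priors and $Q(K)\propto e^{-K^\beta}$ with $\beta>1$. Taking $H$ with support $(0,1]$ in (a) covers every nonincreasing density on the unit interval, bounded or not.

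The exponent $2$ has a simple explanation. The extreme observations occupy $o(n)$ components, and for a suitable $f_0$ this number comes arbitrarily close to order $n$. One further component, used for the bulk of the sample, gains a log-likelihood of order $n$. It is always worth adding only if its price, $\log\{Q(K)/Q(K+1)\}$, is $O(K)$.

We prove (a) here, and (b) and (c) in Appendix A.

*Proof of (a).* The interval $(K,CK]$ has fewer than $e^{CK}$ integers. So (Q) provides, for each $K$, an integer $K^+\in(K,CK]$ with
$$Q(K^+)\ge e^{-2CK}\bar Q(K).$$
Iterating $J$ times gives an integer $K^{(J)}$ with

$$K+J\le K^{(J)}\le C^JK,\qquad Q(K^{(J)})\ge e^{-4C^JK}Q(K).\tag{2.6}$$

The cost in (2.6) grows with $J$, and this is why we need two windows.

Fix $\epsilon\in(0,1)$. Put $\eta=\min(\epsilon,1/8)$, $\ell=\log(1/\eta)$ and $\tau=\epsilon/(c+\ell)$. Let $(J_1,A_1)$ be given by Lemma 2.3 for $(\eta,\tau)$. Then put
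$$\delta=\min\Big\{\tau,\ \frac{\epsilon}{C^{J_1}(4+c+\gamma\ell)}\Big\},$$
and let $(J_2,A_2)$ be given by Lemma 2.3 for $(\eta,\delta/2)$. Let $c_0$ be the smaller of the two constants. With $k_n=\lfloor\delta n\rfloor$, set
$$\Pi_{n,1}=\sum_{K\le k_n}Q(K)\Pi_K,\qquad\Pi_{n,2}=\sum_{K>k_n}Q(K)\Pi_K.$$
Almost surely, for large $n$, we have $|B_1|\le\tau n$ and $|B_2|+J_2\le k_n\le\tau n$.

Let $r\in\{1,2\}$, and suppose that $J_r<K'\le C^{J_1}\delta n$ and $K'-J_r\ge\min(K,|B_r|)$. Start from $m\ge Q(K')m_{K'}$, and apply Lemma 2.3 and then Lemma 2.4. This gives

$$m(X^n)\ge c_0\,Q(K')\,e^{-(c+\gamma\ell)C^{J_1}\delta n-9\epsilon n}\,m_K(X_{B_r})\prod_{i\notin B_r}f_0(X_i).\tag{2.7}$$

For $r=1$ and $K\le k_n$, take $K'=K^{(J_1)}$. By (2.6) and the choice of $\delta$,
$$m(X^n)\ge c_0e^{-10\epsilon n}\,Q(K)\,m_K(X_{B_1})\prod_{i\notin B_1}f_0(X_i).$$
Summing over these at most $n$ values of $K$ gives (2.1) for $r=1$ and large $n$, with $11\epsilon$ in place of $\epsilon$.

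For $r=2$ and any $K>k_n$, take $K'=k_n^+$. This is allowed, since $K'-J_2>|B_2|$ and $K'\le C\delta n$. We obtain
$$m(X^n)\ge c_0e^{-10\epsilon n}\,\bar Q(k_n)\,m_K(X_{B_2})\prod_{i\notin B_2}f_0(X_i).$$
Multiply by $Q(K)/\bar Q(k_n)$ and sum over $K>k_n$. This gives (2.1) for $r=2$, again with $11\epsilon$. As $\epsilon$ is arbitrary, Theorem 2.2 applies. $\square$

#### 2.3.3 General weights

Condition (1.2) does not compare the prior masses of neighbouring models. Some restriction on $f_0$ is then unavoidable, but a very weak one suffices.

**Theorem 2.6.** *(a) Let $\Pi$ satisfy (1.2). Let $f_0\in\mathcal F$ satisfy $\operatorname{supp}P_0\subset\operatorname{supp}H$ and*

$$F_0\{x:|\log x|>t\}=o(1/\log t)\qquad(t\to\infty).\tag{2.8}$$

*Then the posterior is strongly consistent at $f_0$, and the convergence in (1.3) is exponentially fast.*

*(b) Let $\omega(t)\ge1$ tend to infinity. There exist a prior satisfying (1.2), with $\operatorname{supp}H=\mathbb R^+$, and a bounded $f_0\in\mathcal F$ with $F_0\{x:|\log x|>t\}\le\omega(t)/\log t$ for all large $t$, such that the posterior is not consistent at $f_0$, even in probability.*

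Since $f_0^-(u)\le1/u$, the assumptions of [7, Theorem 2.3] make the left side of (2.8) $o(t^{-2})$. Condition (2.8) holds as soon as $E\log^+|\log X_1|<\infty$. It allows, for instance, densities of infinite entropy with tails of order $\{x\log x\,(\log\log x)^3\}^{-1}$. Together, the two theorems show that (1.2) is neither necessary nor sufficient for consistency on all of $\mathcal F$.

Part (b) is proved in Appendix A. Part (a) rests on the following bound, which holds whatever the law of $(K,w)$.

**Lemma 2.7.** *Let $\gamma\ge1$, and let $t\ge1$ and $k\ge2t+2+\#\{i\le b:|\log x_i|>t\}$ be integers. Then*
$$m(x_1,\dots,x_b)\le e^{b+1}\{2(b+k)\}^{(\gamma+2)k}\,m_k(x_1,\dots,x_b).$$

*Proof.* Cut $\mathbb R^+$ at the points $e^j$, $|j|\le t$, and at each $x_i$ with $|\log x_i|>t$. Assign each cut point to the cell on its right. This gives cells $I_1,\dots,I_k$, after adding empty cells if necessary. For each cell $I$ and each nonempty $D\subset\{1,\dots,b\}$,

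$$\prod_{i\in D}\int_I\psi(x_i,\theta)\,dP\le e^{|D|}P(I)^{|D|-1}\int_I\prod_{i\in D}\psi(x_i,\theta)\,dP.\tag{2.9}$$

To see this for $I=[e^j,e^{j+1})$, keep the factor belonging to the largest $x_i$, bound the other factors by $e^{-j}P(I)$, and use $e^{-j}\le e/\theta$ on $I$. Any other cell has no $x_i$ in its interior. On it each $\psi(x_i,\cdot)$ is identically $0$ or identically $1/\theta$, and (2.9) follows from Jensen's inequality.

For $z\in\{1,\dots,k\}^b$, put $D_l=\{i:z_i=l\}$ and $s_l=(|D_l|-1)_+$. Let $S(z)$ be the maximum of $\prod_lw_l^{s_l}$ over the simplex. Since the cells are disjoint and the atoms are i.i.d. and independent of the weights,
$$E_\Pi\prod_l\int_{I_l}g_l\,dP\le\prod_l\int g_l\,dH$$
for nonnegative $g_l$ and any set of indices $l$. Indeed, only distinct atoms contribute when the product is expanded. Splitting each $f_P(x_i)$ over the cells and using (2.9), we obtain
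$$m(x_1,\dots,x_b)\le e^b\sum_zS(z)\prod_lm_1(x_{D_l}).$$
On the other hand,
$$m_k(x_1,\dots,x_b)=\sum_zE_{\Pi_k}\Big[\prod_lw_l^{|D_l|}\Big]\prod_lm_1(x_{D_l}).$$

Let $w^*$ attain $S(z)$, put $q=b+k$, and consider the weights
$$w_l=\Big(1-\frac1q\Big)w_l^*+\frac1{2qk}+\frac{u_l}{2q},$$
where $u$ ranges over the simplex. Since $w_l\ge u_l/(2q)$ and $\gamma\ge1$, a change of variables shows that this set has Dirichlet probability at least $(2q)^{-\gamma k}$. On it,
$$\prod_lw_l^{|D_l|}\ge(1-1/q)^b(2qk)^{-k}S(z)\ge e^{-1}(2q)^{-2k}S(z).$$
Compare the two sums term by term. $\square$

*Proof of Theorem 2.6(a).* Take $\gamma=a_0+1$. By (1.2) there is $C_1$ with $\Pi\ge e^{-C_1K\log(K+1)}\Pi_K$ for all $K$. Put
$$t_n=\lceil\sqrt n\rceil,\qquad k_n=2t_n+2+\#\{i\le n:|\log X_i|>t_n\}.$$
By (2.8), the last term is binomial with mean $o(n/\log n)$. Chernoff's inequality and the Borel–Cantelli lemma give $k_n\log n=o(n)$ a.s.

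Given $\epsilon>0$, apply Lemma 2.3 with $\eta=\min(\epsilon,1/8)$ and $\tau=\epsilon/\log(e/\eta)$. Then apply Lemma 2.7 to $X_B$, with $t=t_n$ and $k=k_n$. Almost surely,
$$m(X^n)\ge e^{-o(n)}m_{k_n+J}(X^n)\ge e^{-o(n)}(\eta/e)^{|B|}e^{-8\eta n}\,m(X_B)\prod_{i\notin B}f_0(X_i).$$
Since $|B|\le\tau n$ for large $n$, (2.1) holds with $p=1$ and $10\epsilon$ in place of $\epsilon$. $\square$

## 3 Final remarks

Up to the passage from weak to strong consistency, the proof of Theorem 2.5(a) uses the kernel only through (2.2). That property also holds if $\psi(x,\theta)$ is any kernel continuous in a Euclidean parameter $\theta$, and $f_0$ is an $L_1$-limit of finite mixtures with atoms in $\operatorname{supp}H$. To see this, take such a mixture within $\eta\tau/2$ of $f_0$, and let the $T_j$ be small balls around its atoms. So, with Dirichlet weights, (Q) gives almost sure weak consistency at all these densities.

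The obstruction measured by (Q) does not arise for the Dirichlet process, the other prior studied in [7]. After $J$ steps of stick-breaking [16], the normalized remainder is an independent copy of the process. The proof of Lemma 2.3 then gives its inequality with $m$ on both sides and without the factor $\eta^{\gamma K}$, and Theorem 2.2 applies with $p=1$.

Two questions remain open here. For $Q$ that is not log-concave, we have shown that (Q) is necessary for almost sure consistency on $\mathcal F$, but not that it is necessary for consistency in probability. Theorem 2.6 also leaves undecided the case where the left side of (2.8) is $O(1/\log t)$ but not $o(1/\log t)$.

## A Proofs of the inconsistency statements

Three ranges of models have to be excluded. In the small ones, the largest observations take all the components but one. The intermediate ones have too little prior mass. In the large ones, $P$ stays close to $H$.

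The last effect is known for discrete priors placed directly on the law of the observations; see Freedman and Diaconis [3], De Blasi, Lijoi and Prünster [2] and Linero [9], and [5] for a general account of inconsistency. In [2, 9] consistency is restored by a light-tailed hyperprior, whereas here a tail that is too light causes inconsistency.

Throughout this appendix the weights are Dirichlet and $\operatorname{supp}H=\mathbb R^+$. Fix $a\in(0,1/2]$ such that $T=(0,a)$ satisfies $H(T)\le1/4$, and put $G=\{P:P(T)>1/2\}$.

### A.1 A bound for well separated samples

**Lemma A.1.** *Let $L,R\ge1$, $M>0$, $2\le K\le K^*$ and $\bar Q(K)>0$. Let $x_1,\dots,x_n$ be distinct positive numbers such that:*

1. *exactly $K-1$ of them exceed $L$, and at least one lies in $[a,L]$;*
2. *$x_jh(x_i)\ge R$ whenever $x_j>L$ and $x_i<x_j$;*
3. *$\prod_i(x_i\wedge1)\ge e^{-Mn}$.*

*Then*
$$\Pi(G\mid x^n)\le e^{\Lambda(L)n}\,\frac{R^{-1}+Q((K,K^*])}{\bar Q(K)}+\frac{24(1+\gamma)n}{\gamma K^*},$$
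*where $\Lambda(L)\ge1$ depends only on $L$, $M$, $\gamma$ and $H$.*

*Proof.* Call $x_i$ large if $x_i>L$, and put $Z=\prod_{x_i\le L}x_i^{-1}\prod_{x_i>L}h(x_i)$. For every block $D$ we have $m_1(x_D)\le\prod_{i\in D}x_i^{-1}$. If the maximum $x_j$ of the block is large, then
$$m_1(x_D)\le h(x_j)\,x_j^{1-|D|}\le R^{1-|D|}\prod_{i\in D}h(x_i).$$
As $h(x)\le1/x$, every partition $\rho$ satisfies $\prod_{D\in\rho}m_1(x_D)\le Z$. The bound improves to $Z/R$ if some large observation is not alone in its block.

*The denominator.* Let $\kappa=H([L,2L])/(2L)$, which is at most $h(L)$ and at most $1$. For $K'\ge n$, keep in (2.3) only the partition into singletons. By (2.5) its probability is at least $\{\gamma/(e(1+\gamma))\}^n$. For $K\le K'<n$, keep only the partition in which the large observations are singletons and the others form one block. By (2.4) its probability is at least
$$\frac{K!\,(\gamma\wedge1)^n(n-K)!}{2^{(\gamma+1)n}\,n!}\ge(\gamma\wedge1)^n2^{-(\gamma+2)n}.$$
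For both partitions,
$$\prod_Dm_1(x_D)\ge\kappa^n\prod_{x_i>L}h(x_i)\ge\kappa^ne^{-Mn}Z.$$
Summing over $K'\ge K$ gives $m(x^n)\ge\bar Q(K)e^{-\Lambda(L)n}Z$ for a suitable $\Lambda(L)$.

*Models with $K'\le K$.* If $P\in G$, at most $K-1$ of its atoms lie in $[a,\infty)$. Consider the $K-1$ large observations and one observation in $[a,L]$. In any allocation of observations to atoms with nonzero likelihood, two of these $K$ points share an atom, so a large observation is not alone. Expand the likelihood over such allocations, and then drop the restriction to $G$. This gives $\int_G\prod_if_P(x_i)\,d\Pi_{K'}\le Z/R$.

*Models with $K<K'\le K^*$.* Since $m_{K'}(x^n)\le Z$, these contribute at most $Q((K,K^*])Z$ to the numerator.

*Models with $K'>K^*$.* Condition on the data and on the allocation, with counts $n_j$. The weights are then Dirichlet$(\gamma+n_j)$, and the unused atoms are i.i.d. from $H$, independently of the weights. Let $w_*$ be the total weight of the used atoms, and let $S=\sum_{j:n_j=0}w_j\{\mathbb 1_T(\theta_j)-H(T)\}$. Then
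$$P(T)\le\frac14+w_*+S,\qquad Ew_*\le\frac{(1+\gamma)n}{\gamma K'},\qquad ES^2\le\frac{1+\gamma}{4\gamma K'}.$$
On $G$, one of $w_*$ and $S$ exceeds $1/8$. Markov's inequality gives $\Pi_{K'}(G\mid x^n)\le24(1+\gamma)n/(\gamma K')$.

Adding the three contributions proves the lemma. $\square$

### A.2 Construction of the density

Let $Q$ have unbounded support. We take
$$P_0=\tfrac78\,\delta_{a/2}+\Big(\tfrac18-\sum_{s\ge1}p_s\Big)\delta_1+\sum_{s\ge1}p_sP_s,$$
where the measures $P_s$ live on $(1,\infty)$. Then $f_0\le2/a$. With $M=1+2/a$, condition 3 of Lemma A.1 holds a.s. for large $n$, and a.s. some observation lies in $[a,1]$.

If $\|f_P-f_0\|_1<1/4$, then $\int_0^{a/2}f_P>3/4$. This integral is at most $\{1+P(T)\}/2$, so $P\in G$. It is therefore enough to bound $\Pi(G\mid X^n)$.

Start with $L_1=1$ and $n_0=1$. At stage $s$ we shall choose $p_s>0$, $R_s\ge1$, and integers $C_s$ and $K_s>s$ such that, with $n_s=\lceil2^sK_s/p_s\rceil$,

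$$p_s\le\frac{2^{-s-4}}{n_{s-1}},\qquad C_s\ge\frac{s2^{s+1}\Lambda(L_s)}{p_s},\qquad R_s\ge\frac{e^{C_sK_s}}{\bar Q(n_s+1)}.\tag{A.1}$$

These conditions imply that $n_s$ increases and that
$$\sum_sp_s\le\frac1{16},\qquad\sum_{r>s}p_r\le\frac{2^{-s-4}}{n_s}\le p_s,\qquad C_sK_s\ge s\Lambda(L_s)(n_s+1).$$
Put $N_s=2^sn_s^2$ and
$$\theta_{s,0}=L_s,\qquad\theta_{s,l}=\frac{N_sR_s}{h(\theta_{s,l-1})}\quad(1\le l\le N_s),\qquad L_{s+1}=\theta_{s,N_s}.$$
Let $P_s$ be uniform on $\theta_{s,1},\dots,\theta_{s,N_s}$.

Write $X_i=\Theta_iU_i$, where $\Theta_i\sim P_0$ and $U_i$ is an independent uniform variable on $(0,1)$. Say that $X_i$ is of stage $s$ if $\Theta_i$ is an atom of $P_s$. Each of the following statements about the first $n_s$ observations fails with probability at most $2^{-s}$:

- none is of a stage later than $s$;
- no two of stage $s$ have the same $\Theta_i$;
- every $U_i$ exceeds $1/N_s$;
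- at least $K_s-1$ are of stage $s$.

The first three are union bounds. The fourth is Markov's inequality for a waiting time with mean $(K_s-1)/p_s$. So, almost surely, all four statements hold for all large $s$.

When they hold, an observation $X_j$, $j\le n_s$, with $\Theta_j=\theta_{s,l}$ satisfies
$$X_j>R_s/h(\theta_{s,l-1})\ge\theta_{s,l-1},$$
and every smaller observation among the first $n_s$ is at most $\theta_{s,l-1}$. Hence the observations exceeding $L_s$ are exactly those of stage $s$. Since $h$ is nonincreasing, condition 2 of Lemma A.1 holds with $R=R_s$.

Let $n\le n_s$, and let $K-1$ be the number of observations of stage $s$ among the first $n$. Suppose that

$$K\ge K_s\qquad\text{and}\qquad Q((K,C_sK_s])\le e^{-C_sK_s}\bar Q(K).\tag{A.2}$$

Then $n\ge s$ and $K\le n_s+1\le C_sK_s$. Apply Lemma A.1 with $L=L_s$ and $K^*=C_sK_s$. Almost surely, for all large $s$ and every such $n$,

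$$\Pi(G\mid X^n)\le2e^{1-s}+\frac{24(1+\gamma)}{\gamma s}.\tag{A.3}$$

It remains to arrange (A.1) and (A.2) in each case.

### A.3 Proof of Theorem 2.5(b) and (c)

Suppose first that $Q$ is supported on $\{1,\dots,K\}$. Every $f_P$ drawn from the prior is then constant on one of the intervals $(l,l+1)$, $0\le l\le K$. Its distance from $f_0(x)=e^{-x}$ is bounded below, and (b) follows.

Now let $Q$ have unbounded support and violate (Q). At stage $s$, take $p_s=2^{-s-4}/n_{s-1}$. Choose $C_s$ satisfying (A.1), and so large that the inequality in (Q) holds with $C=C_s$ for all $K\le s$. Since (Q) fails, that inequality is violated at some $K_s>s$. Choose $R_s$ as in (A.1). At the time of the $(K_s-1)$th observation of stage $s$, (A.2) holds with $K=K_s$. These times tend to infinity, so (A.3) proves (b).

For (c), log-concavity means that $\lambda(K)=\log\{Q(K)/Q(K+1)\}$ is nondecreasing. It is eventually positive, so $\bar Q(K)/Q(K)$ is bounded. Also
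$$K\lambda(K)\le\log\frac1{Q(2K)},\qquad\log\frac{Q(1)}{Q(K)}=\sum_{j<K}\lambda(j).$$
Hence $\log(1/Q(K))=O(K^2)$ if and only if $\lambda(K)=O(K)$. In that case $Q(K+1)\ge e^{-CK}\bar Q(K)$ for some $C$ and all $K$, and (Q) holds.

Otherwise $\lambda(K)/K$ is unbounded. Monotonicity of $\lambda$ gives $\bar Q(K+1)\le e^{-\lambda(K)}\bar Q(K)$, so (Q) fails. In the construction, choose $K_s>s$ with $\lambda(K_s)\ge C_sK_s$. Then (A.2) holds for every $K\ge K_s$, and (A.3) applies at the nonrandom times $n=n_s$. $\square$

### A.4 Proof of Theorem 2.6(b)

Take $\gamma=1$, and let $\log\theta$ be standard Cauchy under $H$. Since $\Lambda$ does not depend on $Q$, we may build $Q$ together with $f_0$. At stage $s$ we take $K_s$ large, depending on the earlier stages, and set
$$C_s=\lfloor\tfrac12\log K_s\rfloor,\qquad p_s=\frac{s2^{s+1}\Lambda(L_s)}{C_s},\qquad R_s=2^{s+1}e^{C_sK_s}.$$
With $Q_0(K)\propto K^{-K}$, define
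$$Q=\tfrac12Q_0+\sum_{s\ge1}2^{-s-1}\delta_{C_sK_s+1}.$$
This prior satisfies (1.2), and $\bar Q(K)\ge2^{-s-1}$ for $K\le C_sK_s+1$.

For $K_s$ large enough, (A.1) holds and $K_s$ exceeds the locations of the earlier point masses. Moreover, for $K_s\le K\le C_sK_s$,
$$Q((K,C_sK_s])\le K_s^{-K_s}\le2^{-s-1}e^{-C_sK_s}\le e^{-C_sK_s}\bar Q(K).$$
So (A.3) applies at $n=n_s$, and consistency in probability fails.

It remains to bound the tail of $F_0$. For $y\ge0$,
$$h(e^y)\ge e^{-y-1}H([e^y,e^{y+1}])\ge\frac{e^{-y-1}}{\pi(2+y)^2}.$$
Hence $y_l=\log\theta_{s,l}$ satisfies
$$y_l\le y_{l-1}+\log(e\pi N_sR_s)+2\log(2+y_{l-1}).$$
Since $n_s\le C_sK_s$, for large $K_s$ we have $N_s\le K_s^3$, $y_0\le K_s^2$ and
$$\log(e\pi N_sR_s)+2\log(2+K_s^6)\le K_s^2.$$
By induction, $y_l\le(l+1)K_s^2\le K_s^6$ for $l\le N_s$. Thus $\log L_{s+1}\le K_s^6$.

Let $t>1$ lie in $[\log L_s,\log L_{s+1})$. Then $F_0\{x:\log x>t\}\le2p_s$, and
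$$2p_s\log t\le12p_s\log K_s\le48\,s2^{s+1}\Lambda(L_s)=:D_s.$$
The number $D_s$ does not depend on $K_s$. Choose $t_s>1$ with $\omega\ge2D_s$ on $[t_s,\infty)$, and take $K_s$ also so large that $2p_s\log t_s\le1/2$. Whether $t\ge t_s$ or $t<t_s$, we get
$$F_0\{x:\log x>t\}\le\frac{\omega(t)}{2\log t}.$$
Finally $F_0\{x:\log x<-t\}\le(2/a)e^{-t}$, which completes the proof. $\square$
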